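# When Do K Interfering Users Have an Incentive to Cooperate? Binding and Self-Enforcing Agreements at High SNR for Generic Link Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bargaining among $K$ selfish users of a real Gaussian interference channel. The users may employ arbitrary codes. Failing agreement, they transmit at full power and treat interference as noise. Payoffs are generalized degrees of freedom, and the link-strength exponents are generic, meaning that the nonzero ones are rationally independent. We determine exactly when all users can gain. A binding agreement that benefits everyone exists if and only if there is no weighted matching of the signal levels that receivers lose to interference with the levels that interferers use at the disagreement point. Testing for such a matching is NP-hard. A self-enforcing agreement that benefits everyone exists if and only if the latter levels cover the former at no receiver. Moreover, one equilibrium gives every user at least half of the largest gain it has in any equilibrium. Equilibria are allowed a fixed slack $\eta>1/2$ bit, and no slack is needed when each direct link is the strongest at its receiver. For $K\ge3$, the worst-case price of stability is exactly $K-1$, and in some networks a binding agreement multiplies every user's equilibrium payoff by nearly $K/2$. The impossibility parts of both criteria hold for every channel at every SNR, up to a number of bits depending only on $K$ and $\eta$.

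## I. Introduction

The Gaussian interference channel (IC) models several transmitter–receiver pairs that share a medium. For two users, a simple Han–Kobayashi scheme comes within one bit of the capacity region [2], but only if the codebooks and rates are chosen jointly. Without coordination, each user sends a full-power Gaussian signal and treats interference as noise (TIN). A selfish user will leave this operating point only for a better one.

Cooperative game theory describes this situation as a bargaining problem with TIN as the disagreement point. Leshem and Zehavi [3] studied bargaining over frequency divisions. Liu and Erkip [1] allowed Han–Kobayashi coding and introduced a pre-bargaining phase, in which two users check whether both can gain. They settled this check in terms of generalized degrees of freedom (g.d.o.f.). They also observed that the Nash bargaining solution (NBS) presumes commitment, which an unregulated network may be unable to provide.

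Agreements that need no commitment are Nash equilibria of the coding game of Berry and Tse [4]. For the two-user deterministic IC, the equilibrium region is the intersection of the capacity region with a box, and it always contains a point of maximum sum rate. For the Gaussian IC, the description holds to within one bit. Berry and Saha [5] showed on simple deterministic networks that some two-user conclusions, including efficiency, fail with more users. Equilibria with a fixed slack are used in [6].

Asking whether all users can gain is the same as asking whether TIN fails to be weakly Pareto optimal. The optimality of TIN has its own literature; see [7] for recent exact two-user results. For $K$ users, the conditions of Geng *et al.* [8] and of Yi and Caire [9] are sufficient conditions. Optimal g.d.o.f. results have also been published for symmetric networks [10], for many-to-one and one-to-many networks [11], and for networks whose strengths depend only on the receiver [12].

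In this paper, we answer the pre-bargaining question for any number of users and arbitrary codes, with and without commitment. The following results are in terms of g.d.o.f. and assume generic link strengths.

- With commitment, all users can gain if and only if a *matching* of signal levels does not exist (Theorem 1). The same theorem gives a necessary and sufficient condition for full-power TIN to maximize any given weighted sum. The condition is NP-hard to test (Proposition 4).
- Without commitment, all users can gain if and only if no receiver is *covered* (Theorem 2). All equilibria lie in a $K$-user version of the Berry–Tse box, and some equilibrium dominates the center of the box. This holds with any slack above half a bit, and with no slack if each direct link is the strongest at its receiver.
- The two criteria coincide for two users and differ for $K\ge3$. The worst-case price of stability is then exactly $K-1$, and commitment can raise every payoff by a factor approaching $K/2$ (Proposition 5).

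The converse rests on the fact that adding an independent signal cannot reduce the entropy between two scales. This is the submodularity inequality for sums [13], used in this form in [14].

For achievability, each user sends a Gaussian signal conditioned on certain phases that are disclosed in the agreement. We borrow the interleaving of desired and interfering digits from [15], and the use of monomials in the gains from [16]. No Diophantine condition is placed on the gains themselves. The equilibrium construction uses the half-bit bound of [17], the randomized messages of [4], and resolvability [18].

Section II presents the model. Section III bounds the gains from cooperation. Sections IV and V treat binding and self-enforcing agreements, and Section VI concludes. We use the following notation.

- Logarithms are to base 2 unless marked, $C(x)=\frac12\log(1+x)$, and $x^+=\max(x,0)$.
- Vector inequalities are componentwise, and $U_{-i}=(U_j)_{j\ne i}$.
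- $|J|$ is the Lebesgue measure of a set $J$.
- For real $x$, $\{x\}$ is the fractional part and $\langle x\rangle$ is the distance to the nearest integer.

## II. System Model and Preliminaries

### A. Channel Model

There are $K\ge2$ users, and receiver $i$ observes
$$Y_i=c_{ii}X_i+S_i+Z_i,\qquad S_i=\sum_{j\ne i}c_{ij}X_j .$$
The gains are real, constant and known to all. The noise is i.i.d. standard Gaussian, and each input has expected power at most one per symbol. The disagreement rates are
$$R_i^0=C\Big(\frac{c_{ii}^2}{1+\sum_{j\ne i}c_{ij}^2}\Big).$$

Given a nominal SNR $r^2>1$, put $L=\log r$. The *strength matrix* of the channel has entries $\alpha_{ij}=(\log|c_{ij}|)^+/L$.

A *family* consists of channels indexed by $r\to\infty$ whose strength matrices converge to a limit with positive diagonal. An example is $c_{ij}=h_{ij}r^{\alpha_{ij}}$ with any fixed nonzero $h_{ij}$. In statements about one channel, $\boldsymbol\alpha$ is its own strength matrix. In statements about a family, $\boldsymbol\alpha$ is the limit.

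A matrix $\boldsymbol\alpha$, or a family with this limit, is *generic* if the nonzero entries are linearly independent over $\mathbb Q$. For each pattern of zeros, almost every matrix is generic.

### B. Binding and Self-Enforcing Agreements

A binding agreement may select any achievable rate vector.

For self-enforcing agreements we use the game of [4]. A strategy is a block code of any length, applied independently to successive blocks. It may use randomness shared by a transmitter and its own receiver only. A user's payoff is its rate if its average bit error probability is at most $\epsilon$ in every block, and zero otherwise.

A rate vector $\mathbf R$ is *$\eta$-stable* if, for every $\epsilon'>0$ and all sufficiently small $\epsilon$, some strategy profile has the following properties:

- all error probabilities are at most $\epsilon$;
- all rates are within $\epsilon'$ of $\mathbf R$;
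- no unilateral deviation gains more than $\eta+\epsilon'$ bits.

The case $\eta=0$ is the $K$-user form of the Nash equilibrium region of [4].

For a family, let $\mathcal D$ be the set of $\mathbf d\ge\mathbf 0$ for which some achievable $\mathbf R(r)$ satisfies $\liminf R_i(r)/L\ge d_i$ for all $i$. Define $\mathcal N_\eta$ in the same way with $\eta$-stable vectors. Both sets are closed, by a diagonal argument. Let $\mathbf d^0=\lim\mathbf R^0/L$. As in [1], a bargaining problem is *essential* if its feasible set contains some $\mathbf d>\mathbf d^0$.

The next proposition passes between codes and input distributions.

**Proposition 1.** *The following hold for every channel.*

*(a) If $\mathbf R$ is achievable and $\epsilon>0$, there are $n$ and independent $X_j\in\mathbb R^n$ with $E\|X_j\|^2\le n$ and $R_i\le\frac1nI(X_i;Y_i)+\epsilon$ for all $i$. If $\mathbf R$ is $\eta$-stable, we may also require*
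$$\tfrac1nI(G;c_{ii}G+S_i+Z_i)\le R_i+\eta+\epsilon,$$
*where $G$ is an independent standard Gaussian vector.*

*(b) Let $(T_j,X_j)$, $j=1,\dots,K$, be independent pairs with $X_j\in\mathbb R^n$ and $E\|X_j\|^2=pn$, where $0<p<1$. Write $T=(T_1,\dots,T_K)$. The rates $R_i=\frac1nI(X_i;Y_i|T)$ are achievable. They are $\eta$-stable if, for each $i$, one of the quantities*
$$\tfrac n2\log 2\pi e\Big(1+\sum_jc_{ij}^2\Big),\qquad h(c_{ii}\sqrt p\,G+S_i+Z_i\,|\,T)+nC(1/p)\tag{1}$$
*is at most $h(Y_i|T)+n\eta$.*

*Proof:* See Appendix A. ∎

### C. Signal Levels, Coverings and Matchings

For any strength matrix, let
$$m_i=\max_{j\ne i}\alpha_{ij},\qquad \mu_i=\min(m_i,\alpha_{ii}),\qquad d_i^0=\alpha_{ii}-\mu_i,\qquad \Lambda=\max_{i,j}\alpha_{ij}.$$
For a family, this agrees with the earlier definition of $\mathbf d^0$. For a single channel,
$$R_i^0\ge Ld_i^0-\tfrac12\log K.\tag{2}$$

*Level* $\ell$ at a receiver means amplitude $r^\ell$, and *depth* $t$ at a transmitter means amplitude $r^{-t}$. Depth $t$ of transmitter $j$ thus reaches receiver $i$ at level $\alpha_{ij}-t$.

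The depths $(0,d_j^0)$ form the *safe layer* of user $j$. They reach its own receiver above all interference and carry its disagreement rate. The levels $(0,\mu_i)$ are the ones that receiver $i$ loses at the disagreement point. Among these, the safe layer of user $j$ occupies
$$J_{ij}=(\alpha_{ij}-d_j^0,\ \alpha_{ij})\cap(0,\mu_i).$$

**Definition 1.** The *uncovered length* at receiver $i$ is $u_i=\mu_i-\big|\bigcup_{j\ne i}J_{ij}\big|$. The receiver is *covered* if $u_i=0$.

**Definition 2.** Let $\mathbf w$ be a probability vector. A *matching with weights* $\mathbf w$ consists of measurable functions $y_{ij}\ge0$, $i\neq j$, vanishing outside $J_{ij}$, such that
$$\sum_{j\ne i}y_{ij}(\ell)=w_i\quad\text{for every } i \text{ and a.e. }\ell\in(0,\mu_i),\tag{3}$$
$$\sum_{i\ne j}y_{ij}(\alpha_{ij}-t)\le w_j\quad\text{for every } j \text{ and a.e. }t\in(0,d_j^0).\tag{4}$$

With equal weights, this is a fractional assignment of each lost level to a safe depth that lands on it, with no depth used more than once. A covering, in contrast, may use the same depth at many receivers.

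Finally, a *vacancy profile* $\mathbf g$ consists of measurable functions $g_j:(0,\infty)\to[0,1]$. One may think of $g_j(t)$ as the fraction of depth $t$ that user $j$ leaves empty. Define
$$\Gamma_i(\mathbf g)=\int_0^{\mu_i}\min_{j\ne i:\ \alpha_{ij}>\ell}g_j(\alpha_{ij}-\ell)\,d\ell-\int_0^{d_i^0}g_i(t)\,dt.\tag{5}$$
The first term is the room that all interferers leave to user $i$. The second is the part of its own safe layer that it gives up. Note that $\boldsymbol\Gamma(\mathbf g/2)=\boldsymbol\Gamma(\mathbf g)/2$.

## III. The Gains from Cooperation

### A. An Outer Bound for Arbitrary Codes

**Proposition 2.** *For every channel and all independent $X_j\in\mathbb R^n$ with $E\|X_j\|^2\le n$, there is a vacancy profile $\mathbf g$ such that, for all $i$,*
$$\tfrac1nI(X_i;Y_i)\le L\big(d_i^0+\Gamma_i(\mathbf g)\big)+\tfrac12,\tag{6}$$
$$\tfrac1nI(G;c_{ii}G+S_i+Z_i)-\tfrac1nI(X_i;Y_i)\ge L\int_0^{d_i^0}g_i-\tfrac12\log 2K.\tag{7}$$
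*For every family, each $\mathbf d\in\mathcal D$ satisfies $\mathbf d\le\mathbf d^0+\boldsymbol\Gamma(\mathbf g)$ for some vacancy profile $\mathbf g$.*

*Proof:* Let $V\in\mathbb R^n$ have finite power, and let $Z$ be an independent standard Gaussian vector. For $\sigma<\sigma'$,
$$h(V+\sigma'Z)-h(V+\sigma Z)=I(W;W+V+\sigma Z),$$
where $W$ is independent white Gaussian with variance $\sigma'^2-\sigma^2$. This quantity lies between $0$ and $n\log(\sigma'/\sigma)$. By data processing, it does not increase when an independent vector $V'$ is added to $V$. Hence
$$v_V(\ell)=\frac1{nL}\frac d{d\ell}h(V+r^\ell Z)$$
is the derivative of a Lipschitz function, takes values in $[0,1]$, and satisfies $v_{V+V'}\le v_V$ a.e. For $\ell<\ell'$ we also have
$$I(V;V+r^\ell Z)-I(V;V+r^{\ell'}Z)=nL\int_\ell^{\ell'}(1-v_V).\tag{8}$$

Set $g_j(t)=v_{X_j}(-t)$ and $H_i=\int_0^{\mu_i}v_{S_i}$. For $j\ne i$ and a.e. $\ell\in(0,\alpha_{ij})$,
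$$v_{S_i}(\ell)\le v_{c_{ij}X_j}(\ell)=g_j(\alpha_{ij}-\ell).$$
Thus $H_i$ is at most the first integral in (5).

With $\sigma=r^{\mu_i}\ge1$, data processing gives
$$h(Y_i)\le h(c_{ii}X_i+S_i+\sigma Z)\le h(S_i+\sigma Z)+I(X_i;c_{ii}X_i+\sigma Z).$$
Subtract $h(S_i+Z)$. Using $\sigma\ge|c_{ii}|r^{-d_i^0}$, (8), and $I(X_i;X_i+Z)\le n/2$, we obtain
$$\tfrac1nI(X_i;Y_i)\le L\Big(H_i+d_i^0-\int_0^{d_i^0}g_i\Big)+\tfrac12.\tag{9}$$
This proves (6).

Since $1+c_{ii}^2\ge r^{2\alpha_{ii}}$, a Gaussian input yields
$$\tfrac1nI(G;c_{ii}G+S_i+Z_i)\ge L\int_0^{\alpha_{ii}}v_{S_i}\ge L(H_i+d_i^0)-\tfrac12\log K.\tag{10}$$
The last step is trivial if $d_i^0=0$. Otherwise $\mu_i=m_i$, and $S_i$ has average variance at most $(K-1)r^{2m_i}$. Then $I(S_i;S_i+r^{m_i}Z)\le\frac n2\log K$, and the step follows from (8) on $(m_i,\alpha_{ii})$. Subtracting (9) from (10) gives (7).

Finally, let $\mathbf d\in\mathcal D$. Proposition 1(a) and (6) supply a profile $\mathbf g^r$ for the channel with index $r$, whose strength matrix we write as $\boldsymbol\alpha^r$. Along a subsequence, $\mathbf g^r$ converges weakly in $L^2(0,\Lambda+1)$ to a profile $\mathbf g$. Partition $(0,\mu_i)$ into measurable sets $E_j$ on which $j$ attains the minimum in (5) for $\mathbf g$. The term $\Gamma_i$ in (6) is at most
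$$\sum_j\int_{(\alpha^r_{ij}-E_j)\cap(0,\infty)}g_j^r-\int_0^{d_i^0}g_i^r+o(1).$$
Translation is continuous in $L^2$, so this tends to $\Gamma_i(\mathbf g)$. ∎

### B. A Scheme Based on Disclosed Phases

Let $X_j$ be Gaussian, and let $U_j$ list noisy values of $\xi X_j \bmod 1$ for selected frequencies $\xi$. The agreement fixes a sequence of values of $U=(U_1,\dots,U_K)$ in advance. Each user draws its codebook from the corresponding conditional distributions. The resulting rate is
$$I(X_i;Y_i|U)=I(X_i;Y_i)+I(X_i;U_{-i}|Y_i)-I(U_i;Y_i|U_{-i}).\tag{11}$$
The three terms are the TIN rate, the benefit of the other users' disclosures, and the cost of one's own. The cost also controls what a user can gain by breaking the agreement. We choose the frequencies so that the last two terms reproduce the two terms of (5).

**Proposition 3.** *Consider a generic family.*

*(a) If $g_j\le\frac12$ for all $j$, then $\mathbf d^0+\boldsymbol\Gamma(\mathbf g)\in\mathcal D$.*

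*(b) We have $\mathbf d^0+\frac12\mathbf u\in\mathcal N_\eta$ for every $\eta>\frac12$. If $\alpha_{ii}\ge m_i$ for all $i$, this holds for every $\eta\ge0$.*

*Proof:* See Appendix B. ∎

## IV. Bargaining with Binding Agreements

### A. The Incentive to Cooperate

By Propositions 2 and 3, every feasible gain vector is bounded by some $\boldsymbol\Gamma(\mathbf g)$, and for a generic family half of every $\boldsymbol\Gamma(\mathbf g)$ is feasible. The factor of two does not affect whether a gain is positive, so an exact criterion follows.

**Theorem 1.**

*(a) If the strength matrix of a channel has a matching with weights $\mathbf w$, then every achievable $\mathbf R$ satisfies*
$$\sum_iw_i(R_i-R_i^0)\le\tfrac12\log 2K.$$

*(b) For a generic family, the bargaining problem $(\mathcal D,\mathbf d^0)$ is essential if and only if $\boldsymbol\alpha$ has no matching with any weights. Moreover, $\mathbf d^0$ maximizes $\sum_iw_id_i$ over $\mathcal D$ if and only if there is a matching with weights $\mathbf w$.*

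*Proof:* Let $\mathcal Y$ be the set of pairs $(\mathbf w,\mathbf y)$ in which $\mathbf w$ is a probability vector, each $y_{ij}\ge0$ vanishes outside $(0,\min(\mu_i,\alpha_{ij}))$, and (3) holds. Define
$$\Psi(\mathbf g;\mathbf w,\mathbf y)=\sum_j\int_0^\Lambda g_j(t)\Big[\sum_{i\ne j}y_{ij}(\alpha_{ij}-t)-w_j\mathbf 1_{t<d_j^0}\Big]dt.$$

For fixed $\mathbf g$ and $\mathbf w$, the minimum over $\mathbf y$ is $\sum_iw_i\Gamma_i(\mathbf g)$. It is attained by assigning each level to a minimizer in (5).

For fixed $(\mathbf w,\mathbf y)$, the maximum over $\mathbf g$ is the sum of the integrals of the positive parts of the brackets. It is zero exactly when $\mathbf y$ is a matching with weights $\mathbf w$.

A matching therefore implies $\sum_iw_i\Gamma_i(\mathbf g)\le0$ for all $\mathbf g$. Part (a) follows from Proposition 1(a), (6) and (2). By the last statement of Proposition 2, $\mathbf d^0$ then maximizes $\sum_iw_id_i$, and the problem is not essential.

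Conversely, $\mathcal Y$ and the set of profiles on $(0,\Lambda)$ are convex and weakly compact in the corresponding Hilbert spaces. The function $\Psi$ is affine and weakly continuous in each of the two arguments. Under these conditions, Sion's minimax theorem [19] allows the maximum and minimum to be exchanged:
$$\max_{\mathbf g}\min_i\Gamma_i(\mathbf g)=\min_{(\mathbf w,\mathbf y)\in\mathcal Y}\max_{\mathbf g}\Psi.$$
The outer extrema are attained, by semicontinuity. If there is no matching, the right side is positive. Proposition 3(a), applied to half of a maximizing profile, gives a point of $\mathcal D$ strictly above $\mathbf d^0$.

The same argument with $\mathbf w$ held fixed proves the last statement. ∎

### B. The Complexity of the Pre-bargaining Phase

The sufficient condition of [8] consists of $K$ simple inequalities. Unless P = NP, the exact condition has no comparable form.

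**Proposition 4.** *It is NP-hard to decide whether a rational strength matrix, given in binary, has a matching. This remains true under the promise that the answer is unchanged when each nonzero entry is perturbed by less than $1/(100K)$.*

*Proof:* See Appendix C. ∎

The promise ensures that the hardness applies to nearby generic matrices, and hence to the bargaining problem itself.

## V. Bargaining with Self-Enforcing Agreements

### A. The Incentive to Cooperate

Without commitment, a user will not give up any part of its safe layer. This turns the matching condition into a covering condition.

**Theorem 2.**

*(a) For every channel, every $\eta$-stable $\mathbf R$ satisfies*
$$Ld_i^0-\kappa\le R_i\le L(d_i^0+u_i)+K\kappa,\qquad \kappa=\eta+\tfrac12\log2K.$$

*(b) Consider a generic family. Let $\eta>\frac12$, or let $\eta\ge0$ and $\alpha_{ii}\ge m_i$ for all $i$. Then*
$$\mathbf d^0+\tfrac12\mathbf u\ \in\ \mathcal N_\eta\ \subseteq\ \{\mathbf d:\mathbf d\le\mathbf d^0+\mathbf u\}.$$
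*In particular, $(\mathcal N_\eta,\mathbf d^0)$ is essential if and only if no receiver is covered.*

*Proof:* Write $\gamma_j=\int_0^{d_j^0}g_j$. In (5), bound the minimum by $1$ on the uncovered levels and by $g_j(\alpha_{ij}-\ell)$ on $J_{ij}$. This gives
$$\Gamma_i(\mathbf g)\le u_i+\sum_{j\ne i}\gamma_j-\gamma_i.\tag{12}$$
For the inputs of Proposition 1(a), inequality (7) yields $L\gamma_j\le\kappa+2\epsilon$ for all $j$. Substitute this in (12) and (6), and let $\epsilon\to0$, to obtain the upper bound in (a). The lower bound follows from Proposition 1(a) and (10).

Both $\mathbf d^0$ and $\mathbf u$ are continuous functions of the strength matrix. Part (b) therefore follows from (a) and Proposition 3(b). ∎

Thus a single equilibrium gives each user at least half of the largest gain that it could obtain in any equilibrium, however many users there are. In an essential problem, the geometric mean of these gains is at least half of that at any maximizer of the Nash product over $\mathcal N_\eta$.

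The coefficient $\frac12$ of $\mathbf u$ cannot be increased. Near the all-ones matrix, $\mathbf d^0$ is near $\mathbf 0$ and each $u_i$ is near $1$, while the two-user bounds of [2] limit $d_1+d_2$ to about $1$.

Some genericity is also necessary. If all $c_{ij}=r$, each receiver can decode every message. Then $\sum_id_i\le1$, which excludes the center of the box for $K\ge3$.

### B. The Value of Commitment

**Proposition 5.** *Let $K\ge3$.*

*(a) For each $\eta>\frac12$, the supremum over generic families of the price of stability*
$$\frac{\max_{\mathbf d\in\mathcal D}\sum_id_i}{\max_{\mathbf d\in\mathcal N_\eta}\sum_id_i}$$
*equals $K-1$.*

*(b) For each $0<\lambda<K/2$, there is a nonempty open set of strength matrices with $\mathbf d^0>\mathbf 0$ and the following property. For every generic family with limit in this set, $\lambda\mathbf d^0\in\mathcal D$, whereas $\mathbf R(r)/L\to\mathbf d^0$ for every fixed $\eta\ge0$ and all $\eta$-stable $\mathbf R(r)$.*

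*Proof:* (a) Sum (12) over $i$ and use $\gamma_j\le d_j^0$. By Proposition 2, every $\mathbf d\in\mathcal D$ satisfies
$$\sum_id_i\le(K-1)\sum_id_i^0+\sum_iu_i\le(K-1)\sum_i\big(d_i^0+\tfrac12u_i\big).$$
Theorem 2(b) now gives the upper bound.

For the lower bound we use a one-to-many network, as in [5]. Let only user 1 interfere. Take generic strengths close to $1$ with $\alpha_{ii}<\alpha_{i1}<\alpha_{11}$ for $i>1$. Every receiver is covered, so the equilibrium sum is $\alpha_{11}$. Silencing user 1 gives $\sum_{i>1}\alpha_{ii}$.

(b) With indices modulo $K$, let $\alpha_{ii}=1$ and $\alpha_{i,i+k}=(K-k)\theta$ for $1\le k<K$, where $\theta$ is slightly below $1/K$. Then $d_i^0=1-(K-1)\theta>\theta$.

At each receiver, consecutive safe layers overlap, the highest ends at $m_i$, and the lowest extends below level $0$. Every receiver is therefore covered, and remains so under small perturbations. Theorem 2(a) gives the claim about stable vectors.

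On the other hand, Proposition 3(a) with $g_j\equiv\frac12$ gives each user $\alpha_{ii}/2$. As $\theta\to1/K$, we have $d_i^0\to1/K$. ∎

### C. Illustration of Results

For two users with positive cross strengths, a matching exists exactly when $\alpha_{12}+\alpha_{21}\le\min(\alpha_{11},\alpha_{22})$, that is, when both receivers are covered. This recovers the conditions of [1, Proposition 8]. The quantity $d_i^0+u_i$ is the upper edge of the box in [4].

The agreement of the two criteria for two users, mentioned in the Introduction, should be read in this sense: both users can gain under commitment exactly when at least one can gain without it. If just one receiver is covered, commitment is still needed to share the gain with that user. For $K\ge3$, Proposition 5(b) shows that all users may be able to gain under commitment while none can without it.

For three users, take $\alpha_{ii}=1$, $\alpha_{i,i+1}=a$ and $\alpha_{i,i+2}=a'$, with $0<a'<a<1$. For generic matrices close to this one, the theorems give the following.

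| Parameters | Binding agreement | Self-enforcing agreement |
|---|---|---|
| $a<\frac12$ | Not all can gain | No user can gain |
| $a>\frac12$ and $2a-1<a'<1-a$ | All can gain | No user can gain |
| $a>\frac12$, and $a'<2a-1$ or $a'>1-a$ | All can gain | All can gain |

The second row is a prisoner's dilemma. Near $a=0.6$ and $a'=0.3$, every equilibrium pays each user about $0.4$, while commitment can pay each about $0.5$.

A matching may need several interferers at one receiver. Consider
$$\boldsymbol\alpha=\begin{pmatrix}6&4&3\\0&4&1\\1&0&5\end{pmatrix},\qquad \mathbf d^0=(2,3,4).$$
Assign levels $(1,4)$ of receiver 1 to user 2, and levels $(0,1)$ to user 3. Assign the lost levels of receivers 2 and 3 to users 3 and 1, respectively. No depth is used twice, so TIN attains the optimal sum g.d.o.f. of $9$. The condition of [8] fails here, because $\alpha_{22}<\alpha_{12}+\alpha_{23}$.

## VI. Conclusions

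For generic link strengths, we have determined when $K$ users of a Gaussian IC can all gain g.d.o.f. over TIN. With commitment, the only obstruction is a matching of lost levels to safe layers. Without commitment, the only obstruction is a covered receiver. One safe layer can block many receivers at once, and for this reason the worst-case value of commitment grows linearly with $K$.

The criteria are exact, but we have determined the sizes of the gains only to within a factor of two. The scheme is asymptotic and requires exact knowledge of the gains. We have not determined whether the half-bit slack can be removed when an interferer is received above the desired signal.

## Appendix A: Proof of Proposition 1

(a) Let $n$ be a common multiple of the block lengths. A user's message and shared randomness affect $Y_i$ only through $X_i$. Hence Fano's inequality for bit errors shows that a code of rate $\rho$ and bit error probability at most $\epsilon<\frac12$ satisfies
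$$\rho\,(1-H_b(\epsilon))\le\tfrac1nI(X_i;Y_i)\le C(c_{ii}^2),\tag{13}$$
where $H_b$ is the binary entropy. This gives the first claim.

The interference is i.i.d. over successive periods of length $n$. By coding over many periods with a Gaussian codebook, a deviating user attains any rate below $\frac1nI(G;c_{ii}G+S_i+Z_i)$. This gives the second claim.

(b) By the law of large numbers, we can fix $k$ realizations of $T$ for which the averages of the conditional powers, and of all the entropies involved, are arbitrarily close to their expectations. Concatenating the corresponding conditional distributions gives independent input distributions on $\mathbb R^{kn}$ that meet the power constraint.

In every coding block, each user draws a fresh codebook from its shared randomness, with i.i.d. components from its distribution. Its signal is then i.i.d. across components from the viewpoint of every other receiver. Random coding gives rates arbitrarily close to $\mathbf R$.

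Let $X'$ be the input of a deviating user over a common period of length $n'$. By (13), its rate is at most
$$\tfrac1{n'}\big[h(c_{ii}X'+S_i+Z_i)-h(S_i+Z_i)\big]$$
plus a term that vanishes with $\epsilon$, uniformly over deviations. The Gaussian maximum-entropy bound on the first entropy gives the first expression in (1). For the second, add independent noise and apply data processing, as in [17]:
$$h(c_{ii}X'+S_i+Z_i)\le h(c_{ii}\sqrt p\,G+S_i+Z_i)+I(X';X'+\sqrt p\,G).$$
The last term is at most $n'C(1/p)$. ∎

## Appendix B: Proof of Proposition 3

The map $\boldsymbol\Gamma$ is continuous in $L^1$, so we may assume that each $g_j$ is continuous on $[0,\Lambda]$ with values in $[0,\frac12]$. Fix $\beta\in(0,\frac12)$ and an integer $N\ge2$, and put
$$\psi=\beta/10,\qquad \zeta=\psi/(K^2N).$$
A small $\delta>0$ is chosen in Step 1. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $r\to\infty$ with these parameters fixed. They are uniform in the input variance $p\in[\frac12,1)$.

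We use Kronecker's theorem [20, Ch. XXIII]: if $x_1,\dots,x_k$ are linearly independent over $\mathbb Q$, then for every $t_0$ the points $(tx_1,\dots,tx_k)\bmod1$ with $t>t_0$ are dense in the torus.

**Step 1: The frequencies.** Let $\mathcal E$ be the set of pairs $e=(i,j)$ with $i\ne j$ and $\alpha_{ij}>0$. For each $e\in\mathcal E$, choose $\omega_e\ge1$ such that
$$\big\langle\omega_e\alpha_{e'}-\mathbf 1_{e=e'}/N\big\rangle<1/N^2\qquad\text{for all }e'\in\mathcal E.\tag{14}$$
By Kronecker's theorem again, there are arbitrarily small $\delta$ and integers $A_{ij}$ with
$$|\alpha_{ij}/\delta-A_{ij}|<\zeta\quad(i\ne j),\qquad |\alpha_{ii}/\delta-A_{ii}-\tfrac12|<\zeta.\tag{15}$$
Here $A_{ij}=0$ when $\alpha_{ij}=0$. For small $\delta$, (14) also holds with $\delta A_{e'}$ in place of $\alpha_{e'}$.

For an integer $k$, let $\nu_e(k)=\lfloor N\{\omega_e\delta k\}\rfloor$. Call $k$ *good* if, for every $e$, the number $N\{\omega_e\delta k\}$ is below $N-1$ and is farther than $1/N$ from every integer. For good $k$,
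$$\nu_e(k+A_{e'})=\nu_e(k)+\mathbf 1_{e=e'}.$$

For each $e$, the excluded values of $\delta k$ form a periodic union of intervals, with period at most $1$ and density at most $3/N$. So, for small $\delta$, at most $4K^2(\Lambda+1)/(N\delta)$ integers in $[-\Lambda/\delta,0]$ are not good.

Put $b=r^\delta$ and define
$$\xi(k)=b^k\prod_{e\in\mathcal E}\big(c_eb^{-A_e}\big)^{\nu_e(k)}.$$
For large $r$, (15) holds with $\log_b|c_{ij}|$ in place of $\alpha_{ij}/\delta$ whenever $\alpha_{ij}>0$, and $|c_{ij}|\le b^\zeta$ otherwise. Consequently,
$$b^{k-\psi}\le|\xi(k)|\le b^{k+\psi},\qquad c_e\,\xi(k)=\xi(k+A_e)\quad\text{for good }k\text{ and }e\in\mathcal E.\tag{16}$$

**Step 2: The inputs.** Let the $X_j$ be independent $N(0,p)$. For $1\le k\le\Lambda/\delta$, set
$$Q_{j,k}=\big\lceil b^{(g_j(\delta k)-\beta)^+}\big\rceil,\qquad U_{j,k}=\xi(k)X_j+W_{j,k}\bmod1.$$
The $W_{j,k}$ are independent of each other and of everything else, and $W_{j,k}$ has the Fejér density of order $Q=Q_{j,k}$,
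$$\frac1Q\Big(\frac{\sin\pi Qx}{\sin\pi x}\Big)^2.$$
This density is at most $Q$, and its Fourier coefficients vanish at integers $z$ with $|z|\ge Q$. It also satisfies $P(Q\langle W\rangle>x)\le1/(2x)$. For $Q=1$ it is uniform.

Call $k$ *deep for user $i$* if $k>d_i^0/\delta+2$, and *shallow* otherwise.

**Step 3: The distribution of $U$ given $Y_i$.** The Fourier coefficient of this conditional distribution at an integer array $\mathbf z=(z_{j,k})$ vanishes unless $|z_{j,k}|<Q_{j,k}$ for all $j,k$. Consider such an array, and put $\phi_j=\sum_kz_{j,k}\xi(k)$. By joint Gaussianity, the coefficient has modulus at most $\exp(-2\pi^2\Sigma)$, where
$$\Sigma=\operatorname{Var}\Big(\sum_j\phi_jX_j\,\Big|\,Y_i\Big)=\min_\lambda\Big[\lambda^2+p\sum_j(\phi_j-\lambda c_{ij})^2\Big].$$

Call $\mathbf z$ *visible* at receiver $i$ if some $\lambda$ satisfies
$$|\lambda|\le b^\psi,\qquad|\phi_j-\lambda c_{ij}|\le b^\psi\quad\text{for all }j.\tag{17}$$
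An array that is not visible has $\Sigma\ge b^{2\psi}/2$. The number of arrays is polynomial in $r$. Hence the moduli of the coefficients of all invisible arrays sum to at most some $\epsilon_r$ that decays faster than every power of $r$, uniformly in the value of $Y_i$.

We claim that a visible array has two properties:

1. $z_{i,k}=0$ for all $k$ that are deep for user $i$.
2. If $z_{i,k}=0$ for all $k$, then $z_{j,k}=0$ for all $j$ and all $k\ge(m_i-\mu_i)/\delta+1$.

To prove them, note that $|z_{j,k}|\le b^{1/2-\beta}$. By (16), the last nonzero term of $\phi_j$ dominates the others. If its index is $k$, then for large $r$,
$$k-2\psi\le\log_b|\phi_j|\le k+\tfrac12-\beta+2\psi.\tag{18}$$

For the first property, suppose that the last nonzero index $k$ of $\phi_i$ is deep. By (15), (17) and (18),
$$k-A_{ii}-\tfrac12-4\psi\le\log_b|\lambda|\le k-A_{ii}-\beta+4\psi.$$
If $m_i=0$, then $d_i^0=\alpha_{ii}$ and the left side exceeds $1$, contrary to (17).

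Otherwise, choose $j\ne i$ with $\alpha_{ij}=m_i$. Since $d_i^0\ge\alpha_{ii}-m_i$, we have $|\lambda c_{ij}|>b$. So (17) gives $\phi_j=\lambda c_{ij}(1+o(1))$, and
$$\log_b|\phi_j|\in\mathbb Z+\big[-\tfrac12-6\psi,\ -\beta+6\psi\big].$$
Because $8\psi<\beta$, this set is disjoint from all the intervals in (18), a contradiction.

For the second property, $\phi_i=0$ implies $|\lambda|\le b^\psi/|c_{ii}|$. Thus
$$|\phi_j|\le b^\psi\big(1+|c_{ij}/c_{ii}|\big)\le b^{(m_i-\mu_i)/\delta+2\psi},$$
and (18) proves the claim.

**Step 4: The cost.** Split $U_i$ into its shallow part $U_i'$ and its deep part $U_i''$. Then
$$I(U_i;Y_i|U_{-i})\le I(U_i';X_i)+I(U_i'';Y_i,U_{-i},U_i').$$
Entropies on the unit torus are nonpositive, and $h(W_{i,k})\ge-\log Q_{i,k}$. The first term is therefore at most the sum of $\log Q_{i,k}$ over shallow $k$. The second is at most $h(U_{-i},U_i'|Y_i)-h(U|Y_i)$.

By the first property in Step 3, the conditional density of $U$ differs uniformly by at most $\epsilon_r$ from its average over the coordinates $U_i''$. Both functions are bounded by $\prod Q_{j,k}$, which is polynomial in $r$. Their entropies therefore differ by $o(1)$. We conclude that
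$$I(U_i;Y_i|U_{-i})\le\sum_{k\text{ shallow}}\log Q_{i,k}+o(1).\tag{19}$$

**Step 5: The benefit.** Let $\mathcal K_i$ be the set of good $k$ with $2-\mu_i/\delta\le k\le-1$ and $k+A_{ij}\ne0$ for all $j\ne i$. For $k\in\mathcal K_i$, put
$$\mathcal J_k=\{j\ne i:k+A_{ij}\ge1\}.$$
This set contains a strongest interferer of receiver $i$. Define
$$V_k=\xi(k)Y_i-\sum_{j\in\mathcal J_k}U_{j,k+A_{ij}}\bmod1,\qquad \bar Q_k=\min_{j\in\mathcal J_k}Q_{j,k+A_{ij}}.$$

By (16), the signals of the users in $\mathcal J_k$ cancel. Thus $V_k=\xi(k)c_{ii}X_i+F_k\bmod1$, where
$$F_k=\xi(k)\Big(Z_i+\sum_{j\notin\mathcal J_k\cup\{i\}}c_{ij}X_j\Big)-\sum_{j\in\mathcal J_k}W_{j,k+A_{ij}}\bmod 1.$$
The Gaussian part has standard deviation at most $\sqrt K\,b^{-1+2\psi}=o(1/\bar Q_k)$. With the Fejér tail bound and the subadditivity of $\log(1+x)$, this gives $E\log(1+\bar Q_k\langle F_k\rangle)=O(1)$. Comparing with the density proportional to $(1+\bar Q_k\langle x\rangle)^{-2}$ yields
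$$h(F_k)\le-\log\bar Q_k+O(1).$$

Let $V=(V_k)_{k\in\mathcal K_i}$. Given $Y_i$, each nonconstant Fourier coefficient of $V$ has the same modulus as a coefficient of $U$. The corresponding array vanishes on user $i$. For a strongest interferer $j$, it has a nonzero entry at an index
$$k+A_{ij}\ge(m_i-\mu_i)/\delta+1.$$
By the second property in Step 3, the coefficient is zero or the array is invisible. Hence the conditional density of $V$ is at most $1+\epsilon_r$, and
$$I(X_i;U_{-i}|Y_i)\ge I(X_i;V|Y_i)\ge h(V|Y_i)-\sum_{k\in\mathcal K_i}h(F_k)\ge\sum_{k\in\mathcal K_i}\log\bar Q_k-O(1).\tag{20}$$

**Step 6: Achievability.** We have $I(X_i;Y_i)=Ld_i^0+o(L)$ and $\log b=\delta L$. Divide (19) and (20) by $L$ and let $r\to\infty$. Their right sides become Riemann sums of mesh $\delta$ for the two integrals in (5), with $t=\delta k$ and $\ell=-\delta k$, respectively. The margin $\beta$ and the omitted integers change these sums by at most a constant, depending on $K$ and $\Lambda$, times $\beta+1/N+\delta$.

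The integrands are piecewise continuous. Given $\epsilon>0$, we may therefore choose $\beta$ and $N$, and then $\delta$, so that (11) gives
$$\liminf_{r\to\infty}\frac{I(X_i;Y_i|U)}L\ge d_i^0+\Gamma_i(\mathbf g)-\epsilon.\tag{21}$$
Proposition 1(b), with $n=1$ and $T=U$, proves part (a).

**Step 7: Stability.** The profile $\frac12\mathbf 1_{t>d_j^0}$ has $\boldsymbol\Gamma=\mathbf u/2$. Approximate it in $L^1$ by a continuous profile in which $g_j$ vanishes on a neighborhood of $[0,d_j^0]$. For small $\delta$, every shallow $Q_{j,k}$ equals $1$, so the cost (19) is $o(1)$.

With $n=1$ and $T=U$, the second quantity in (1) is $h(Y_i|U_{-i})+C(1/p)$. It exceeds $h(Y_i|U)$ by $C(1/p)+o(1)$. Given $\eta>\frac12$, choose $p$ with $C(1/p)<\eta$. Proposition 1(b) and (21) prove the first statement of (b).

**Step 8: Exact equilibria.** Suppose in addition that $\alpha_{ii}\ge m_i$ for all $i$. Then $m_i=\mu_i$, and Step 3 shows that only the zero array is visible. The conditional density of $U$ given $Y_i$ is within $\epsilon_r$ of $1$. So, for large $r$, the likelihood ratio
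$$f_i(u,y)=\frac{dP_{U,Y_i}}{d(P_U\times P_{Y_i})}(u,y)$$
is at most $2$.

Let $T_j$ be a list of $4^n$ independent sequences, each drawn from $P_{U_j}^{\otimes n}$. User $j$ picks one sequence uniformly and draws $X_j^n$ memorylessly from $P_{X_j|U_j}$. The pairs $(T_j,X_j^n)$ are independent, and $X_j^n$ is unconditionally i.i.d. $N(0,p)$.

The density of $Y_i^n$ given $T$, relative to its unconditional distribution, is the average of $f_i^{\otimes n}$ over all $K$-tuples of list indices. We bound its second moment under the product of the distributions of $T$ and $Y_i^n$.

Two tuples that differ in every position select independent sequences and contribute $1$. The remaining pairs form a fraction at most $K4^{-n}$ and contribute at most $2^n$ each. By Jensen's inequality,
$$I(T;Y_i^n)\le\log(1+K2^{-n}).$$
Using the first quantity in (1), the rates $\frac1nI(X_i^n;Y_i^n|T)$ are therefore $\eta$-stable with
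$$\eta=\tfrac12\log(1/p)+\tfrac1n\log(1+K2^{-n}).$$

Revealing the list indices cannot increase $h(Y_i^n|T)$, and it lowers $h(S_i^n+Z_i^n|T)$ by at most $2n(K-1)$. Thus
$$\tfrac1nI(X_i^n;Y_i^n|T)\ge I(X_i;Y_i|U)-2(K-1).$$

Keep $r$ fixed, let $n\to\infty$ and $p\to1$, and take a limit point of these bounded rate vectors. By the definition of stability, the limit is $0$-stable. The estimates leading to (21) are uniform in $p$, so the second statement of (b) follows. ∎

## Appendix C: Proof of Proposition 4

We reduce from Subset Sum, which is NP-complete [21]. An instance consists of positive integers $e_1,\dots,e_n$, with $n\ge2$, and an integer target $0\le B\le\sum_ve_v$. Put $K=2n+1$ and $M=2n+2+\sum_ve_v$.

Form a directed graph on $\{1,\dots,K\}$ with three arcs for each $v=1,\dots,n$:

- $2v-1\to2v+1$, of length $2$;
- $2v-1\to2v$, of length $1$;
- $2v\to2v+1$, of length $1+e_v$.

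The paths from $1$ to $K$ have lengths $2n+\sigma$, where $\sigma$ ranges over the subset sums.

Define
$$(m_i,s_i)=\begin{cases}(M+\frac23,\ M+\frac13),&i=1,\\(M+1,\ M+2),&1<i<K,\\(M-2n-B,\ M-2n-B+1),&i=K.\end{cases}$$
With indices modulo $K$, set $\alpha_{i,i+1}=m_i$ and $\alpha_{ii}=m_i+s_{i-1}$. For each arc $i\to k$ of length $\tau_{ik}$, set $\alpha_{i,k+1}=m_i-\tau_{ik}$. All other entries are zero. Then $\mu_i=m_i$ and $d_{i+1}^0=s_i$.

For a perturbed matrix, define $m_i$, $s_i$ and $\tau_{ik}$ by these same relations. The permitted perturbations change each of them, and each path length, by less than $1/50$. The argument below applies to all such matrices.

Call level $m_i-x$ of receiver $i$ the *point* $(i,x)$, for $0<x<m_i$. Call depth $x$ of transmitter $k+1$ the *slot* $(k,x)$, for $0<x<s_k$. The point $(i,x)$ can be assigned only to the slot $(i,x)$ or to a slot $(k,x-\tau_{ik})$ with $i\to k$, provided that the slot exists.

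For small $x$, only the first option exists. A matching must therefore have $w_i\le w_{i+1}$ for all $i$, so its weights are equal.

Assign each point $(i,x)$ to the slot $(i,x)$ whenever possible. This leaves only the points $(1,x)$ with $x\in P_1=(s_1,m_1)$. Shift $P_1$ down by the length of a path from $1$ to $K$. The result lies inside the unused interval $(m_K,s_K)$ if $\sigma=B$, and is disjoint from it otherwise. At every intermediate node $i$ of the path, the shifted interval lies inside $(0,m_i)$.

Suppose that some subset sums to $B$. Along the corresponding path, let the arriving points take their slots, and move the displaced points along the next arc. The last displaced points occupy unused slots at node $K$. This gives a matching.

Suppose that no subset sums to $B$. For $k>1$, define recursively
$$P_k=(0,s_k)\cap\bigcup_{i\to k}(P_i-\tau_{ik}).$$
Then $P_k\subseteq(0,m_k)$ for every $k$. The points $(k,x)$ with $k\ge1$ and $x\in P_k$ can be assigned only to the slots $(k,x)$ with $k\ge2$ and $x\in P_k$. The measure of these points exceeds that of these slots by $|P_1|>0$. With equal weights, this contradicts (3) and (4). ∎
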